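# Sharp bounds on the causal relationships that survive marginalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A Partial Ancestral Graph (PAG) identifies $X$ as a cause of $Y$ when $X$ is an ancestor of $Y$ in every Maximal Ancestral Graph that it represents. Roumpelaki et al. proposed checking and ranking such relationships by looking for them again in random marginals. We determine how many can be found again in the worst case, for acyclic faithful models with no selection bias and error-free independence tests.

Suppose the PAG over $n$ variables identifies $\alpha n^2/2$ relationships. After one uniformly random variable is removed, the expected fraction still identified is at least $\tau(\alpha)/(3\alpha)$, where $\tau$ is Razborov's minimum triangle density. This is asymptotically tight for every $\alpha\in(0,1]$. The bound is $0$ for $\alpha\le 1/2$ and rises to $1/3$ at $\alpha=1$. We also find the tight asymptotic bound for unconfounded models, which is positive for every $\alpha>0$.

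Finally, at most $n^2/2-(n-k)^2/4$ identified relationships can be absent from all marginals that omit $k$ variables. When $k$ exceeds a constant multiple of $\sqrt n$, this is tight up to $O(n^{3/2})$. In the models that attain it, ranking by marginal frequency has AUC tending to $1/2$, while the full PAG has AUC tending to $1$.

## 1 INTRODUCTION

Maximal Ancestral Graphs (MAGs) [6] describe ancestry and conditional independence among measured variables when some common causes are hidden. Independences determine a MAG only up to its **Markov equivalence class**. The FCI algorithm summarizes this class in a **Partial Ancestral Graph (PAG)** [11]. A causal relationship is **identified** if it holds throughout the class.

Roumpelaki, Borboudakis, Triantafillou and Tsamardinos [7] compared the relationships that FCI finds on a data set with those it finds on random subsets of the variables. They called the agreement **marginal causal consistency**, and ranked relationships by how often they appear in the marginals. With correct tests, every relationship identified in a marginal is also identified in the full PAG. They noted that the converse fails, and left the relationships that become ambiguous out of their counts.

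This loss limits what any improvement in testing can achieve. A sound method that sees only the independences of a marginal cannot report a relationship that is ambiguous there. We use the term **retention** for the number of identified relationships that remain identified in a marginal, and we ask how small it can be.

Our answer rests on two results. First, removing descendants of $Y$ never makes a cause of $Y$ unidentifiable, even with confounding. Second, there are models in which removing almost any other variable makes every cause of $Y$ unidentifiable. Together they reduce worst-case retention to a counting problem about partial orders. When one variable is removed, that problem is to minimize the number of triangles for a given number of edges.

The solution has a threshold. If at most half of all pairs are identified relationships, removing one random variable can erase almost all of them. Above that density a constant fraction must survive, and we determine the constant.

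Section 2 gives notation and the published results we use. Section 3 proves the two structural results and derives the retention bounds. Section 4 reviews related work and bounds what marginal-based ranking can miss. Section 5 discusses limitations.

## 2 PRELIMINARIES

We assume acyclicity, faithfulness, no selection bias and correct independence tests. Graphs have directed and bi-directed edges, with at most one edge per pair. If $X\leftrightarrow Y$, the two are *spouses*. We write $X\ast\!\!\to Y$ for either $X\to Y$ or $X\leftrightarrow Y$.

The ancestors of a set $\mathbf Z$ in $\mathcal M$, including $\mathbf Z$ itself, are denoted $an_{\mathcal M}(\mathbf Z)$. The set is *ancestral* if it contains all its ancestors. The subgraph induced on $\mathbf Z$ is $\mathcal M|_{\mathbf Z}$.

A graph is ancestral if $X\ast\!\!\to Y$ implies that $Y$ is not an ancestor of $X$. A path is *inducing relative to* $\mathbf L$ if its interior non-colliders lie in $\mathbf L$ and each of its colliders is an ancestor of an endpoint. When $\mathbf L=\emptyset$ we just call it inducing. A MAG is an ancestral graph with no inducing path between non-adjacent vertices.

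A path $\langle E,C_1,\dots,C_j,X,Y\rangle$ with $j\ge1$ is *discriminating for* $X$ if $E$ is not adjacent to $Y$ and every $C_i$ is both a collider on the path and a parent of $Y$. Separation means m-separation. We use the following standard facts [6, 12].

**(F1)** In a MAG, non-adjacent $E,F$ are separated by $an(\{E,F\})\setminus\{E,F\}$. If $\mathbf Z$ separates them, so does $\mathbf Z\cup\{K\}$ for any $K\in an(\mathbf Z\cup\{E,F\})\setminus\{E,F\}$.

**(F2)** Marginalizing out $\mathbf L$ gives a MAG $\mathcal M[_{\mathbf L}$ with the same separations and ancestor relations among the remaining variables. Two variables are adjacent in it exactly when an inducing path relative to $\mathbf L$ joins them in $\mathcal M$. If the remaining set is ancestral, the marginal is the induced subgraph.

**(F3)** Equivalent MAGs have the same adjacencies and unshielded colliders. Suppose $K$ is a collider on an unshielded triple, or on a discriminating path for $K$, with endpoints $E,F$. Then no set containing $K$ separates $E$ and $F$.

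An edge $X\ast\!\!\to Y$ is *blanketed at* $X$ if:

- **(B1)** there is no directed path from $X$ to $Y$, except possibly the edge itself;
- **(B2)** every parent of $X$ is a parent of $Y$, and every spouse of $X$ other than $Y$ is a parent or spouse of $Y$;
- **(B3)** no discriminating path for $X$ ends with $X,Y$.

**(F4)** Exchanging $X\to Y$ and $X\leftrightarrow Y$ gives an equivalent MAG if and only if the edge is blanketed at $X$ [10, Theorem 3]. Any two equivalent MAGs are connected by a sequence of such exchanges [12, Theorem 3].

Every MAG is the marginal of a DAG and has a faithful Gaussian distribution [6], so all our examples are realized by causal models.

Following [7], $\mathcal P$ is the PAG of $\mathcal M$ and $\mathcal P[_{\mathbf L}$ is the PAG of $\mathcal M[_{\mathbf L}$. The set $An_{\mathcal P}$ contains the pairs $(X,Y)$, $X\ne Y$, for which $X$ is an ancestor of $Y$ in every MAG of the class. It is a strict partial order. The set $NAn_{\mathcal P}$ contains the pairs for which this holds in no MAG of the class. We work from these definitions and do not use the path criterion of [7], whose completeness proof has a gap noted in [3].

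Equivalent MAGs have equivalent marginals. By (F2), this gives the **monotonicity** observed in [7]: enlarging $\mathbf L$ can only shrink $An_{\mathcal P[_{\mathbf L}}$.

## 3 RETENTION OF CAUSAL RELATIONSHIPS IN PAGS

For a PAG over $n$ variables and $1\le k\le n-2$, define the expected retention

$$R_k(\mathcal P)=\binom nk^{-1}\sum_{|\mathbf L|=k}\bigl|An_{\mathcal P[_{\mathbf L}}\bigr|.$$

This is the mean of the entry $p$ in the confusion matrix of [7] when all tests are correct. If a relationship were lost only when one of its endpoints is removed, $R_1(\mathcal P)$ would equal $(1-2/n)|An_{\mathcal P}|$.

### 3.1 Variables that can always be removed

With confounding, variables that are not ancestors of $Y$ can be needed to identify its causes. Descendants of $Y$ are never needed.

**Theorem 3.1** *Let $\mathcal M$ be a MAG and $(X,Y)\in An_{\mathcal P}$. If $\mathbf L$ consists of proper descendants of $Y$ in $\mathcal M$, then $(X,Y)\in An_{\mathcal P[_{\mathbf L}}$. If $\mathcal M$ is a DAG, the same holds whenever $\mathbf L$ is disjoint from $an_{\mathcal M}(Y)$.*

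By monotonicity we may take $\mathbf L$ as large as the statement allows. Let $\mathbf S$ be the remaining variables and $\mathbf A=an_{\mathcal M}(Y)\subseteq\mathbf S$. Both sets are ancestral, so the marginal is $\mathcal M|_{\mathbf S}$. We will show that for every MAG equivalent to this marginal, its subgraph on $\mathbf A$ extends to a MAG equivalent to $\mathcal M$.

Call $\mathcal N$ *admissible* if it is equivalent to $\mathcal M$ and both $\mathbf A$ and $\mathbf S$ are ancestral in it. A *crossing edge* is a bi-directed edge with exactly one endpoint in $\mathbf A$. An admissible MAG is *reduced* if no crossing edge is blanketed at its endpoint in $\mathbf A$.

Directing such a blanketed edge out of $\mathbf A$ preserves admissibility and removes a crossing edge. Hence every admissible MAG can be made reduced without changing its subgraph on $\mathbf A$.

**Lemma 3.2** *Let $\mathbf L$ be the set of all proper descendants of $Y$. Let $\mathcal N$ be reduced, with a crossing edge $U\leftrightarrow W$, $U\in\mathbf A$. Then $W\in\mathbf S$, and there is a $K\in an_{\mathcal N}(U)$ that is not an ancestor of any member of $an_{\mathcal N}(W)$ in any MAG equivalent to $\mathcal M|_{\mathbf S}$.*

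**Proof** Say that $W$ *excludes* $K$ if there are non-adjacent $E,F\neq K$ with $W\in an_{\mathcal N}(\{E,F\})$ such that no set containing $K$ separates $E$ and $F$. We first show that $W$ excludes some $K\in an_{\mathcal N}(U)$.

Fix a topological order of $\mathcal N$. Choose a counterexample with $U$ earliest and, subject to that, $W$ latest. The edge is not blanketed at $U$, and (B1) holds because $\mathcal N$ is ancestral. So one of the following occurs.

1. A parent or spouse $C\ne W$ of $U$ is not adjacent to $W$. Then $\langle C,U,W\rangle$ is an unshielded collider, and $W$ excludes $U$ by (F3).
2. There is a discriminating path $\langle E,\dots,C,U,W\rangle$. Since $C\to W$, we cannot have $U\to C$. So $U$ is a collider on the path, and $W$ excludes $U$.
3. A parent $C$ of $U$ is adjacent to $W$ but is not a parent of $W$. As $\mathbf A$ is ancestral, $C\leftrightarrow W$ is a crossing edge. By the choice of $U$, $W$ excludes an ancestor of $C$.
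4. A spouse $C$ of $U$ is a child of $W$. Then $C\notin\mathbf A$. By the choice of $W$, $C$ excludes an ancestor of $U$. Since $W\to C$, so does $W$.

Each case contradicts the choice of a counterexample.

Now take such $K,E,F$. Since $K\in\mathbf A$, it is an ancestor in $\mathcal M$ of all of $\mathbf L$. If $E$ or $F$ were in $\mathbf L$, (F1) would give a separator containing $K$. Thus $E,F\in\mathbf S$, and $\mathbf Z=an_{\mathcal N}(\{E,F\})$ lies in $\mathbf S$. In particular $W\in\mathbf S$.

The set $\mathbf Z\setminus\{E,F\}$ separates $E$ and $F$ in $\mathcal N$, and hence in every MAG equivalent to $\mathcal M|_{\mathbf S}$. If $K$ were an ancestor of a member of $\mathbf Z$ in one of those MAGs, (F1) would let us add $K$ to the separator. This is impossible, and $an_{\mathcal N}(W)\subseteq\mathbf Z$. ■

**Proof of Theorem 3.1** Let $\mathcal M'$ be equivalent to $\mathcal M|_{\mathbf S}$. By (F4), there is a sequence of exchanges $\mathcal M|_{\mathbf S}=\mathcal M_0,\dots,\mathcal M_\ell=\mathcal M'$. We construct reduced MAGs $\mathcal N_t$ with $\mathcal N_t|_{\mathbf A}=\mathcal M_t|_{\mathbf A}$, starting by reducing $\mathcal M$. In the DAG case there are no crossing edges and no step creates one, so Lemma 3.2 is never invoked.

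Write $\mathcal N=\mathcal N_t$. We first observe:

> (∗) If $C\in\mathbf A$ and $W\ast\!\!\to C$ in $\mathcal N$, then $W\in\mathbf S$ and $W\ast\!\!\to C$ in $\mathcal M_t$.

This is immediate for $W\in\mathbf A$. Otherwise the edge is crossing, and Lemma 3.2 gives $W\in\mathbf S$ and a vertex $K$. A directed path from $K$ to $C$ in $\mathcal N$ lies in $\mathbf A$, so it is present in $\mathcal M_t$. The lemma therefore forbids $C\to W$ in $\mathcal M_t$.

If the next exchange is not inside $\mathbf A$, put $\mathcal N_{t+1}=\mathcal N$. Otherwise it changes the mark at $U$ on an edge $U\ast\!\!\to U'$ inside $\mathbf A$. This edge is blanketed at $U$ in $\mathcal M_t$. We check that the same holds in $\mathcal N$.

For (B1), directed paths into $U'$ in $\mathcal N$ lie in $\mathbf A$ and are present in $\mathcal M_t$.

For (B3), a discriminating path in $\mathcal N$ that ends with $U,U'$ lies in $\mathbf A$, except possibly for its first vertex. By (∗), it would also be discriminating in $\mathcal M_t$.

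For (B2), parents and spouses of $U$ inside $\mathbf A$ inherit the condition from $\mathcal M_t$. It remains to consider a spouse $W\notin\mathbf A$. By (∗), $W$ is a parent or spouse of $U$ in $\mathcal M_t$, so it is adjacent to $U'$. Suppose $U'\to W$ in $\mathcal N$, and take $K$ from Lemma 3.2 for $U\leftrightarrow W$. A directed path from $K$ to $U$ in $\mathcal N$ avoids the changing edge, so it is present in both $\mathcal M_t$ and $\mathcal M_{t+1}$. One of these contains $U\to U'$. In that graph $K$ is an ancestor of $U'\in an_{\mathcal N}(W)$, contradicting the lemma. Hence $U'\leftrightarrow W$.

We can therefore make the same exchange in $\mathcal N$. The result is admissible, and reducing it gives $\mathcal N_{t+1}$.

Finally, $\mathcal N_\ell$ is equivalent to $\mathcal M$, so it has a directed path from $X$ to $Y$. That path lies in $\mathbf A$ and is present in $\mathcal M'$. ■

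### 3.2 Models that need almost every other variable

We need one way to show that a cause is identified and one way to show that it is not. The first is the familiar argument behind FCI's discriminating path rule [11].

**Lemma 3.3** *In a MAG, let $\langle B,W,T\rangle$ be an unshielded collider, let $\langle T,W,Y\rangle$ and $\langle T,X,Y\rangle$ be unshielded non-colliders, and let $X$ be adjacent to $W$. Then $X\to Y$ in every equivalent MAG.*

**Proof** Every equivalent MAG has $T\ast\!\!\to W\to Y$. Suppose one has $Y\ast\!\!\to X$. Then it has $X\to T$. The paths $X\to W\to Y$ and $W\to X\to T$ would each violate the ancestral property, so $X\leftrightarrow W$. Now $\langle T,W,X,Y\rangle$ is an inducing path between non-adjacent vertices, a contradiction. ■

**Lemma 3.4** *In a MAG, suppose that $E$ is adjacent to $Y$ whenever $E\ast\!\!\to C\to Y$. Then $Y$ has no identified cause.*

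**Proof** Let $X$ be the last parent of $Y$ in a topological order. The edge $X\to Y$ satisfies (B1) by this choice, and (B3) by the hypothesis. Every parent or spouse of $X$ is adjacent to $Y$. By the ancestral property, a parent of $X$ is then a parent of $Y$, and a spouse of $X$ is not a child of $Y$. So (B2) holds, and we may replace $X\to Y$ by $X\leftrightarrow Y$.

The hypothesis still holds afterwards. Repeating gives an equivalent MAG in which $Y$ has no parents. ■

**Theorem 3.5** *Let $\prec$ be a strict partial order on $\{1,\dots,m\}$, and let $\mathbf G_1,\dots,\mathbf G_m$ be disjoint nonempty sets of "main" variables. There is a MAG over these and $2m+1$ auxiliary variables such that, for every $Y\in\mathbf G_g$:*

1. *a variable $X\in\mathbf G_f$ is a proper ancestor of $Y$ exactly when $f\prec g$, and in that case $(X,Y)\in An_{\mathcal P}$;*
2. *if $Y\notin\mathbf L$ and $\mathbf L$ meets some $\mathbf G_h$ with $g\not\preceq h$, then $Y$ has no identified cause in $\mathcal P[_{\mathbf L}$.*

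Each group gets a variable $T_g$ whose separation from $\mathbf G_g$ identifies the group's causes. We arrange that this separation requires conditioning on all the groups named in part 2.

**Proof** The auxiliary variables are $B$ and $W_g,T_g$ for $1\le g\le m$. An edge to or from a group stands for edges to or from all its members. The edges are:

- $B\to W_g$, $\;B\to\mathbf G_g$, $\;W_g\to\mathbf G_g$ and $W_g\leftrightarrow T_g$, for every $g$;
- $\mathbf G_f\to\mathbf G_g$, $\;\mathbf G_f\to W_g$ and $W_f\to\mathbf G_g$, for $f\prec g$;
- $\mathbf G_h\leftrightarrow T_g$ for $g\prec h$, and $\mathbf G_h\to T_g$ for $g\not\preceq h$;
- bi-directed edges between all remaining pairs of main variables, and between all pairs $T_g,T_h$.

In particular, $T_g$ is adjacent to neither $B$ nor $\mathbf G_g$.

*The graph is ancestral.* $B$ has no parents and the $T_g$ have no children. Every directed edge among the other variables either increases the index in $\prec$ or has the form $W_g\to\mathbf G_g$. So there is no directed cycle. The proper ancestors of $Y\in\mathbf G_g$ are $B$, the $W_f$ with $f\preceq g$, and the groups $\mathbf G_f$ with $f\prec g$. It follows that, when $g\preceq h$, neither $W_h$ nor a member of $\mathbf G_h$ is an ancestor of $T_g$. Thus no bi-directed edge joins a vertex to one of its ancestors.

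*The graph is maximal.* Let $\langle E,C_1,\dots,C_j,F\rangle$ be an inducing path between non-adjacent vertices. The arrowheads force $C_1\in an(F)$ and $C_j\in an(E)$. If $E\to C_1$, then $C_j\in an(F)$, contradicting $F\ast\!\!\to C_j$. The same argument applies at $F$, so every edge of the path is bi-directed.

No $T_g$ is interior, since it has no children. The only spouse of $W_g$ is $T_g$, and $B$ has no spouse. So neither $B$ nor any $W_g$ lies on the path. The only remaining non-adjacent pairs consist of some $T_g$ and some $Y\in\mathbf G_g$. The vertex next to $T_g$ would be a spouse of $T_g$ and an ancestor of $Y$. The only such vertex is $W_g$, a contradiction.

*Part 1.* We have already listed the ancestors of $Y$. For $f\prec g$, Lemma 3.3 applies to $B,W_g,T_g,X,Y$.

*Part 2.* By monotonicity, take $\mathbf L=\{V\}$ with $V\in\mathbf G_h$ and $g\not\preceq h$. Then $V\ast\!\!\to Y$. We verify the hypothesis of Lemma 3.4 in the marginal.

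In $\mathcal M$, the non-neighbors of $Y$ are $T_g$ and the $W_f$ with $f\not\preceq g$. The path $T_g\leftarrow V\ast\!\!\to Y$ makes $T_g$ adjacent to $Y$ in the marginal.

Suppose the marginal contains $W_f\ast\!\!\to C\to Y$ with $f\not\preceq g$. Since $W_f$ is not an ancestor of $Y$, neither of $W_f$ and $C$ is an ancestor of the other. Consider the second vertex of an inducing path relative to $\{V\}$ from $W_f$ to $C$ in $\mathcal M$.

It is not a child of $W_f$. Otherwise, following the directed edges to $C$ or to the first collider would give $W_f\in an(C)$ or a directed cycle. It is not $T_f$, which would be a collider with no children. So it is a parent of $W_f$ other than $C$. It is then an interior non-collider and must be $V$. The path $W_f\leftarrow V\ast\!\!\to Y$ now makes $W_f$ adjacent to $Y$ in the marginal, as required. ■

### 3.3 Worst-case retention

For a strict partial order $Q$ on $n$ points, let $d(Y)=|\{Z:(Y,Z)\in Q\}|$ and

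$$s_k(Q)=\binom nk^{-1}\sum_{(X,Y)\in Q}\binom{d(Y)}k .$$

The next theorem shows that minimizing retention over PAGs amounts to minimizing $s_k$ over partial orders. Its implied constants are absolute.

**Theorem 3.6**

1. *Every PAG satisfies $R_k(\mathcal P)\ge s_k(An_{\mathcal P})$.*
2. *For every strict partial order $Q$ on $n$ points, there is a MAG over $n$ variables with $|An_{\mathcal P}|=|Q|+O(n^{3/2})$ and, for all $k$, $R_k(\mathcal P)\le s_k(Q)+O(kn^{3/2})$.*

**Proof** By Theorem 3.1, a pair $(X,Y)$ survives the removal of any $k$ identified effects of $Y$. This gives part 1.

For part 2, we may assume $n$ is large. Number the points so that their values of $d$ satisfy $d_1\le\dots\le d_n$. Since $(i,j)\in Q$ implies $d_j<d_i$, we have $d_i\le i-1$. Put

$$q=\lceil\sqrt n\rceil,\qquad m=\left\lfloor\frac{n-1}{q+2}\right\rfloor,\qquad r=n-mq=O(\sqrt n).$$

Let $\mathbf G_g=\{(g-1)q+1,\dots,gq\}$, and declare $g\prec h$ when $hq\le d_{(g-1)q+1}$. This implies $h<g$, and it follows that $\prec$ is a strict partial order. Apply Theorem 3.5 and add isolated variables to reach $n$. At most $rn$ identified pairs involve a variable that is not main.

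Every identified main pair $(i,j)$ has $j\le d_i$. Conversely, each main variable $i>q$ has at least $d_{i-q}-q$ identified main effects. Since $\sum_i d_i=|Q|$, the number of identified main pairs lies between $|Q|-(r+2q)n$ and $|Q|$.

By part 2 of Theorem 3.5:

> (∗∗) An identified main pair $(i,j)$ survives only if $\mathbf L$ lies in a fixed set of at most $d_j+q+r$ variables.

That set consists of the main effects of $j$, the group of $j$, and the variables that are not main.

Let $\varphi(d)=\binom{\min(d,n)}k/\binom nk$. It is nondecreasing, and its increments are at most $\binom{n-1}{k-1}/\binom nk=k/n$. Hence

$$R_k(\mathcal P)\le\sum_i\sum_{j\le d_i}\varphi(d_j)+kn(q+r)+rn.$$

The inner sum consists of the $d_i$ smallest values of $\varphi(d_j)$. It is therefore at most $\sum_{j:(i,j)\in Q}\varphi(d_j)$, and the double sum is at most $s_k(Q)$. ■

For $k=1$ the minimum is known. Given $\alpha\in[0,1)$, choose an integer $t\ge1$ and $\beta\in[0,1/t]$ with $\alpha=\frac t{t+1}(1-\beta^2)$. Define

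$$\tau(\alpha)=\frac{t(t-1)}{(t+1)^2}(1+\beta)^2(1-2\beta),\qquad \tau(1)=1.$$

Razborov [4] proved that a graph with $n$ vertices and $\alpha n^2/2$ edges has at least $\tau(\alpha)n^3/6$ triangles; we use the form in [5, Theorem 5.1]. The bound is attained asymptotically by the complete multipartite graph with $t$ parts of size $n(1+\beta)/(t+1)$ and one part containing the rest.

**Theorem 3.7** *If a PAG over $n$ variables has $|An_{\mathcal P}|=\alpha n^2/2>0$, then*

$$\frac{R_1(\mathcal P)}{|An_{\mathcal P}|}\ \ge\ \rho(\alpha):=\frac{\tau(\alpha)}{3\alpha}.$$

*For every $\alpha\in(0,1]$, there is a sequence of MAGs with $n\to\infty$, $2|An_{\mathcal P}|/n^2\to\alpha$ and $R_1(\mathcal P)/|An_{\mathcal P}|\to\rho(\alpha)$.*

**Proof** The quantity $n\,s_1(Q)$ counts three-element chains of $Q$. These are the triangles of the graph that joins comparable points, which has $|Q|$ edges. Part 1 of Theorem 3.6 therefore gives $R_1(\mathcal P)\ge\tau(\alpha)n^2/6$.

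For tightness, take the extremal multipartite graph, or the complete graph if $\alpha=1$. Order its parts linearly and direct every edge forward. The result is a partial order, and part 2 of Theorem 3.6 applies. ■

An order with two equal levels has $s_1=0$. It gives a model with $n^2/4+O(n^{3/2})$ identified relationships, of which only $O(n^{3/2})$ survive on average when one variable is removed.

At this density, such a collapse requires confounding. The next theorem treats data generated by a fully observed DAG, as in the simulations of [7]. The PAG still represents all equivalent MAGs.

**Theorem 3.8** *Fix $\alpha\in(0,1]$. Every sequence of DAGs with $n\to\infty$ and $2|An_{\mathcal P}|/n^2\to\alpha$ satisfies*

$$\liminf\frac{R_1(\mathcal P)}{|An_{\mathcal P}|}\ \ge\ \rho_{\rm DAG}(\alpha):=1-\frac{2\bigl(1-(1-\alpha)^{3/2}\bigr)}{3\alpha},$$

*and for some such sequence the ratio converges to this value.*

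**Proof** Number the variables in topological order, and let variable $i$ have $a_i\le i-1$ identified causes. Theorem 3.1 gives $nR_1(\mathcal P)\ge\sum_i a_i(n-i)$. For a fixed total $\sum_i a_i$, this is smallest when the last $a_i$ are as large as possible. With $b=\sqrt{1-\alpha}$, we obtain

$$R_1(\mathcal P)\ge n^2\int_b^1x(1-x)\,dx-o(n^2)=n^2\Bigl(\frac\alpha2-\frac{1-b^3}3\Bigr)-o(n^2).$$

Dividing by $|An_{\mathcal P}|$ gives the bound.

For tightness, start with the complete DAG on $1,\dots,n$. Cover all but $O(\sqrt n)$ of the positions after $bn$ by disjoint intervals of length $\lceil\sqrt n\rceil$. In each interval, call the first three variables $B,T,W$ and the rest $\mathbf G$. Delete $B\to T$ and all edges $T\to\mathbf G$.

By Lemma 3.3, every variable before the interval is an identified cause of every $Y\in\mathbf G$. Variables outside the intervals are adjacent to all others, so they have no identified causes by Lemma 3.4. Thus $|An_{\mathcal P}|=\alpha n^2/2+O(n^{3/2})$.

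The only non-neighbor of $Y\in\mathbf G$ is $T$. Removing any variable before the interval makes the two adjacent, and Lemma 3.4 applies. So a relationship whose effect is in some $\mathbf G$, at position $i$, survives at most $n-i+O(\sqrt n)$ of the $n$ removals. There are only $O(n^{3/2})$ other relationships. Summing gives the same integral. ■

| $\alpha$ | 1/4 | 1/2 | 2/3 | 3/4 | 9/10 | 1 |
|---|---|---|---|---|---|---|
| MAGs, $\rho(\alpha)$ | 0 | 0 | 0.111 | 0.167 | 0.267 | 0.333 |
| DAGs, $\rho_{\rm DAG}(\alpha)$ | 0.065 | 0.138 | 0.192 | 0.222 | 0.283 | 0.333 |

Table 1: Limiting worst-case fraction of identified relationships that survive the removal of one random variable.

Some remarks:

- Even when almost every pair is causally ordered by the PAG, removing one random variable can erase two thirds of the relationships on average.
- The threshold $\alpha=1/2$ holds for every fixed $k$. Monotonicity gives $R_k\le R_1$. In the other direction, Theorem 3.6 and convexity of $x^k$ give $R_k(\mathcal P)/|An_{\mathcal P}|\ge\rho(\alpha)^k-o(1)$.
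- The main relationships in our constructions are directed edges of the PAG, so the examples apply to any method that reads off directed paths.

### 3.4 Negative relationships

In the simulations of [7], negative relationships were much more consistent than positive ones. Their worst-case retention is lower: it tends to zero even when almost all ordered pairs are negative relationships.

**Theorem 3.9** *There are MAGs over $n$ variables with $|NAn_{\mathcal P}|\ge n^2-O(n^{3/2})$ in which removing one uniformly random variable leaves $O(n^{3/2})$ negative relationships in expectation.*

**Proof** Let $m=\lfloor\sqrt n\rfloor$ and split $n-2m$ main variables into $m$ nearly equal groups. For each group $\mathbf G_g$, add non-adjacent variables $T_g,T'_g$ whose parents are all the main variables outside $\mathbf G_g$. Join all other pairs by bi-directed edges.

The graph is ancestral. It is maximal because no spouse of $T_g$ is an ancestor of $T'_g$. Every other variable is a common neighbor of $T_g$ and $T'_g$, so their only separator is their set of parents.

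Let $X\in\mathbf G_g$ and let $Y$ be in another group. In every equivalent MAG, $X$ is a collider between $T_g$ and $T'_g$, while $Y$ is a parent of at least one of them. So $X$ is not an ancestor of $Y$. This gives $n^2-O(n^{3/2})$ negative relationships.

Now remove a member of $\mathbf G_h$. The only separation left is that of $T_h$ and $T'_h$ by the set $\mathbf O$ of main variables outside $\mathbf G_h$. Take a complete DAG that lists $\mathbf O$ in any order, then $T_h,T'_h$, then the rest, and delete $T_h\to T'_h$. It has exactly this separation, so it is equivalent to the marginal.

Any $X\in\mathbf O$ can be listed first, making it an ancestor of everything. Only $O(\sqrt n)$ variables lie outside $\mathbf O$, so $O(n^{3/2})$ negative relationships remain. Finally, the removed variable fails to be main with probability $O(n^{-1/2})$, which adds $O(n^{3/2})$ to the expectation. ■

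## 4 LIMITS OF RANKING BY MARGINAL FREQUENCY

The method of [7] scores $(X,Y)$ by the fraction of sampled marginals that identify it, among those containing both variables. A relationship identified in no marginal of the chosen size has score zero, however many marginals are sampled.

### 4.1 Related Work

Comparisons across subsets of variables have since been developed into tools for evaluating discovery algorithms. Faller et al. [2] use incompatibility between marginal outputs to falsify an algorithm. Schkoda et al. [8] test predictions obtained by leaving variables out. These works concern the detection of errors, whereas our bounds concern what remains identifiable when there are none.

The closest result we know to Theorem 3.1 is by Schubert, Claassen and Magliacane [9, Lemma 3.1]. Under causal sufficiency, they show that the equivalence-class graph of a set closed under possible ancestors is the induced subgraph of the full one. The DAG case of our theorem is an analogue for PAGs. Theorem 3.5 shows how badly removing non-ancestors can fail with confounding.

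The use of separators to exclude ancestry in Lemma 3.2 follows an idea of Claassen and Heskes [1]. The edge exchanges are due to Tian [10] and Zhang and Spirtes [12]. We know of no earlier sharp bounds on the number of relationships retained.

### 4.2 Relationships with score zero

Call a member of $An_{\mathcal P}$ *$k$-invisible* if it belongs to no $An_{\mathcal P[_{\mathbf L}}$ with $|\mathbf L|=k$. As in [7], AUC is computed against true ancestry. Ties count one half.

**Theorem 4.1** *For $1\le k\le n-2$, a PAG over $n$ variables has at most*

$$\frac{n^2}2-\frac{(n-k)^2}4$$

*$k$-invisible relationships. There is an absolute constant $c$ such that, for $c\sqrt n\le k\le n-2$, some MAG attains this bound up to $O(n^{3/2})$. In that MAG, with correct tests, ranking by frequency in marginals that omit $k$ variables has AUC $1/2+O(n^{-1/2})$, while ranking by membership in $An_{\mathcal P}$ has AUC $1-O(n^{-1/2})$.*

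**Proof** Let $\mathbf H$ be the set of variables with fewer than $k$ identified effects, and let $h=|\mathbf H|$. It contains the last $k$ variables of any topological order, so $h\ge k$. By Theorem 3.1, every $k$-invisible pair has its effect in $\mathbf H$.

At most $(n-h)h$ such pairs have their cause outside $\mathbf H$. The $i$-th last member of $\mathbf H$ has at most $\min(i-1,k-1)$ identified effects in $\mathbf H$, and these numbers sum to at most $hk-k^2/2$. The total is at most

$$h(n+k-h)-\frac{k^2}2\ \le\ \frac{(n+k)^2}4-\frac{k^2}2\ =\ \frac{n^2}2-\frac{(n-k)^2}4 .$$

For tightness, take $q,r$ from the proof of Theorem 3.6 and put $k'=k-q-r-1$. This is nonnegative for a suitable $c$. Let $Q$ consist of two consecutive levels, of nearly equal size and with $n-k'$ points in total, followed by a chain of $k'$ points. Only points in the same level are incomparable. Then

$$|Q|=\frac{n^2}2-\frac{(n-k')^2}4+O(n)=\frac{n^2}2-\frac{(n-k)^2}4+O(n^{3/2}).$$

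In the MAG built from $Q$, an identified main pair $(i,j)$ has $j\le d_i$. So $j$ is not among the first-level points, which are numbered last, and hence $d_j\le k'$. By (∗∗), the pair survives only if $|\mathbf L|\le k'+q+r<k$. Thus all $|Q|-O(n^{3/2})$ identified main pairs are $k$-invisible.

There are $\Theta(n^2)$ true ancestor pairs, and all but $O(n^{3/2})$ of them are identified main pairs. Both rankings give every false pair score zero. Their AUC is therefore $(1+x)/2$, where $x$ is the fraction of true pairs with positive score. For the marginal ranking $x=O(n^{-1/2})$, and for the full PAG $x=1-O(n^{-1/2})$. ■

The experiments of [7] removed 10% or 25% of the variables. At those proportions and large $n$, the identified relationships with score zero can make up about 59.5% or 71.9% of all unordered pairs. Bootstrapping keeps every variable, so a replicate whose tests are correct returns all of them.

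## 5 DISCUSSION

We determined the worst-case fraction of identified causal relationships that survive the removal of one random variable, at every positive density, both with and without confounding. The marginals in our examples never contradict the full PAG, so they are perfectly consistent in the sense of [7], yet they can confirm almost none of its conclusions. A consistency ratio is therefore more informative when reported together with retention.

Our extremal graphs are dense, and the results say nothing about typical sparse networks or finite samples. We have not shown that the $O(n^{3/2})$ terms are optimal. Two questions remain open: the smallest possible order of retention below the threshold $\alpha=1/2$, and the maximum number of $k$-invisible relationships when $k$ is much smaller than $\sqrt n$.
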